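\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecop}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\blin}{\beta_{\mathrm{lin}}}
\newcommand{\bc}{\beta_{\mathrm{c}}}

\begin{document}

\title{Convex Gain Design for Second Moment Polytopic Systems:\\ Decay-Rate Guarantees and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
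\maketitle

\begin{abstract}
This paper gives a convex method with a proven guarantee for designing static feedback gains of second moment polytopic (SMP) systems. The design conditions of Ito and Fujimoto for these systems are non-convex and only sufficient. We consider systems with $n$ states, $m$ inputs, and an arbitrarily time-varying uncertain parameter. Every admissible second moment is assumed to be dominated by a convex combination of $N$ known admissible ones, as holds for all of their example classes. Two semidefinite programs then yield a gain whose mean-square decay rate is within a factor $(1+\varepsilon)(1+\sqrt m)$ of the best rate of any causal controller, even a nonlinear one that knows the past parameters. The factor is independent of $n$ and $N$. For fixed $\varepsilon$, the programs have quasi-polynomial size, and polynomial size if $N$ is also fixed. A single program of polynomial size achieves the factor $\sqrt{\min\{n,N\}}$, also for time-invariant parameters if the set of second moments is convex. Conversely, approximating the best rate of a static gain within $1+\sqrt m-\varepsilon$, or within $\sqrt n/18$, is NP-hard when $n$, $m$, and $N$ are part of the input. Finally, we give single-input systems for which the earlier conditions are infeasible for every gain, whereas the proposed method attains the rate $9/\sqrt{n-1}$.
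\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficients of a linear model are often random, and their distribution is often known only roughly. A robust design method for such a model should return a controller together with a stability certificate. When it returns nothing, one would also like to conclude that no good controller exists. This study develops a convex method with both properties.

For independent and identically distributed (i.i.d.) coefficients, mean-square (MS) stabilization is characterized by Riccati equations \cite{Koning} and by linear matrix inequalities (LMIs) \cite{Boyd,HH}. Smaller sufficient LMIs have appeared recently \cite{MPHF}. With additional polytopic uncertainty, sufficient design conditions are known for random polytopes \cite{HHP,HPH} and for uncertain means \cite{MP}.

Ito and Fujimoto \cite{IF} unified such models as second moment polytopic (SMP) systems. They applied the slack-variable technique of \cite{Oliveira} to the dynamics of the state's second moment. Their main results \cite[Corollaries 1 and 2]{IF} are sufficient LMIs for a given gain and sufficient rank-constrained LMIs for the design of a static gain. The rank constraint is treated by an iteration that is monotone but is not guaranteed to reach rank one. The conservatism of the conditions is not quantified.

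More is known for deterministic switched systems. Without control, the accuracy of quadratic and conic stability bounds has been determined \cite{BNT,PJB}. With control, exact LMI hierarchies exist for gains that depend on the switching history \cite{LD} and for piecewise linear feedback \cite{ADG}. These hierarchies do not produce a static linear gain, and nonlinear feedback can be strictly better than linear feedback \cite{BM,ADG}. The set of robustly stabilizing static gains can even have a topology that rules out the usual LMI reformulations \cite{Lee}. NP-hardness is known for gains with bounded entries \cite{BT} and, since 2026, for static output feedback \cite{Lofberg,ACNT}.

This leaves the question of how close a convex method can come to the best static state-feedback gain. Let $n$ and $m$ be the numbers of states and inputs. We assume that $N$ known admissible second moments dominate all the others (Assumption \ref{ass}). The uncertain parameter varies arbitrarily in time unless stated otherwise. The contributions are the following.
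\begin{enumerate}
\item We design a static gain by solving two semidefinite programs (SDPs), without a rank constraint or an initial guess. At depth $T$, the method succeeds whenever the target decay rate exceeds $(1+\sqrt m)n^{1/(2T)}$ times the best rate of any causal controller (Corollary \ref{cor:design}). Thus the loss can be made independent of $n$. For a given gain, the same hierarchy is necessary and sufficient for stability (Corollary \ref{cor:analysis}).

\item At depth one, a single SDP achieves the factor $\sqrt{\min\{n,N\}}$. This also holds for time-invariant parameters if the set of second moments is convex (Theorem \ref{thm:one}).

\item The constant $1+\sqrt m$ between static gains and causal controllers is best possible for $m=1$, and up to an additive $4/\sqrt m$ when $m$ is a power of four (Theorem \ref{thm:sharp}). Even against the best static gain, the factors $1+\sqrt m-\varepsilon$ and $\sqrt n/18$ are NP-hard to achieve when $n$, $m$, and $N$ may grow (Theorem \ref{thm:hard}).

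\item The conditions of \cite{IF} can lose a factor of order $\sqrt n$ for $m=1$, even if they are solved globally (Proposition \ref{prop:compare}). For $m=1$, the proposed method loses at most $2+\varepsilon$ at sufficient depth.
\end{enumerate}

Several ingredients come from earlier work. The first SDP is indexed by the feedback-tree graph of Alves Lima, Della Rossa, and Girard \cite{ADG}, and is a stochastic counterpart of their mode-independent LMIs. Its accuracy follows the conic approach of Protasov, Jungers, and Blondel \cite{PJB}; in particular, Corollary \ref{cor:analysis} is essentially an application of that approach. The passage to a static gain adapts the idea of the Kadets--Snobar projection theorem \cite{KS} through a determinant maximization \cite{KW}. To our knowledge, the resulting design guarantee and the matching hardness theorem are new, also for deterministic polytopes.

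Section \ref{sec:notation} fixes the notation, and Section \ref{sec:problem} states the problems. Section \ref{sec:method} presents the method and its limits. Section \ref{sec:demo} shows its scope and compares it with \cite{IF}. Section \ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Notation}\label{sec:notation}

\begin{itemize}
\item $I$, $e_i$: the identity matrix and its $i$-th column
\item $\|x\|$, $\|x\|_\infty$: the Euclidean and maximum norms of a vector
\item $\vecop(W)$: the vector of the stacked columns of $W$
\item $X\succeq Y$, $X\succ Y$: $X-Y$ is symmetric and positive semidefinite, resp.\ positive definite
\item $\ip{X}{Y}:=\tr(XY)$ for symmetric $X$ and $Y$
\item $X^\dagger$: the Moore--Penrose inverse
\item $[Z]_{xx}$, $[Z]_{ux}$, $[Z]_{uu}$: the upper left $n\times n$, lower left $m\times n$, and lower right $m\times m$ blocks of a symmetric matrix $Z$ of order $n+m$
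\item $J_K:=[I,\,-K^\top]^\top\in\R^{(n+m)\times n}$ for $K\in\R^{m\times n}$
\item $|w|$, $wk$, $\emptyset$: the length of a word $w$ over $\{1,\dots,N\}$, the word $w$ followed by the letter $k$, and the empty word
\end{itemize}

\section{Second moment polytopic systems and problem settings}\label{sec:problem}

\subsection{Target systems}

The system under study is
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t=W_tz_t,\qquad W_t:=[A_t,B_t],\quad z_t:=[x_t^\top,u_t^\top]^\top,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, and deterministic $x_0$. Given a sequence of uncertain parameters $\theta_0,\theta_1,\ldots\in\Theta$, the matrices $W_t$ are independent, and the distribution of $W_t$ depends only on $\theta_t$. It need not have a density. All expectations are taken for a fixed parameter sequence. The system is time-varying (TV) if all sequences are admissible, and time-invariant (TI) if only constant ones are. We consider TV systems unless stated otherwise.

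For $W$ distributed according to the parameter $\theta$, define
\[
M(\theta):=\E[\vecop(W)\vecop(W)^\top],\qquad
\F_\theta(Z):=\E[WZW^\top],\qquad \F_\theta^*(P):=\E[W^\top PW].
\]
The system is SMP \cite{IF} if all $M(\theta)$ lie in a polytope of symmetric matrices. The vertices of that polytope may be far from every actual second moment, in which case they cannot yield a necessary condition. We therefore use the following description.

\begin{assumption}[\textbf{Attained dominating vertices}]\label{ass}
Matrices $M^{(k)}=M(\theta^{(k)})$ with $\theta^{(k)}\in\Theta$, $k=1,\dots,N$, are known. For each $\theta\in\Theta$, there are $\phi_k(\theta)\ge0$ with $\sum_k\phi_k(\theta)=1$ and
$M(\theta)\preceq\sum_{k}\phi_k(\theta)M^{(k)}$.
\end{assumption}

Assumption \ref{ass} is in force throughout Section \ref{sec:method}. Section \ref{sec:variety} shows that it holds for all example classes in \cite[Theorem 10]{IF}, and up to an arbitrarily small error for every SMP system.

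Write $\F_k:=\F_{\theta^{(k)}}$. The maps $\F_\theta$ and $\F_\theta^*$ are linear, mutually adjoint, and monotone with respect to $\preceq$. They are determined by $M(\theta)$ through $y^\top\F_\theta(Z)y=\ip{M(\theta)}{Z\otimes yy^\top}$. This identity and Assumption \ref{ass} give
\begin{equation}\label{eq:dom}
\F_\theta(Z)\preceq\sum_{k}\phi_k(\theta)\F_k(Z)\qquad\text{for all }Z\succeq0.
\end{equation}

\subsection{Problem statements}

We design a static gain, $u_t=-Kx_t$, and compare it with a much larger class of controllers.

\begin{definition}[\textbf{Causal controller}]
A causal controller chooses $u_t$ as a function of $x_0$, $\theta_0,\dots,\theta_{t-1}$, and $W_0,\dots,W_{t-1}$ that is measurable in the matrices and satisfies $\E[\|u_t\|^2]<\infty$.
\end{definition}

This class contains every nonlinear, dynamic, or time-varying state feedback with square-integrable inputs. For any causal controller, $W_t$ and $z_t$ are independent, and hence
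\begin{equation}\label{eq:moment}
\E[x_{t+1}x_{t+1}^\top]=\F_{\theta_t}(\E[z_tz_t^\top]).
\end{equation}

\begin{definition}[\textbf{Decay rates}]
A controller attains the rate $\beta>0$ if there is $\alpha<\infty$ such that
\[
\sqrt{\E[\|x_t\|^2]}\le\alpha\beta^t\|x_0\|
\]
for all $x_0$, all $t$, and all parameter sequences. Let $\beta(K)$ be the infimum of the rates attained by the gain $K$, and let $\blin:=\inf_K\beta(K)$. Let $\bc$ be the infimum of the rates attained by causal controllers.
\end{definition}

Clearly $\bc\le\blin$. As in \cite{IF}, the closed loop is called exponentially robustly MS stable if $\beta(K)<1$. It is called robustly MS stable if $\E[\|x_t\|^2]\to0$ for all $x_0$ and all parameter sequences. We treat stronger forms of the two problems of \cite{IF}.

\medskip
\noindent\textbf{\textit{Problem 1 (exact analysis).}} For a given $K$, characterize both stability notions by LMIs.

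\smallskip
\noindent\textbf{\textit{Problem 2 (guaranteed design).}} For a factor $c$ that is as small as possible, give a convex method that returns a gain attaining the target rate $\beta$ whenever $\beta>c\,\bc$.

\section{Proposed method}\label{sec:method}

\subsection{Overview}

The design problem is non-convex because one gain must serve many different second moments of the state. We first drop this requirement and let the gain depend on the past parameters. The relaxed problem is an SDP. We then keep only the state moments of its solution and search for a static gain, which is a second SDP. Both programs are introduced in Section \ref{sec:key}, and Section \ref{sec:analysis} applies them to Problem 1.

The central result, in Section \ref{sec:design}, is that the second SDP is always feasible if the rate is increased by the factor $1+\sqrt m$. Section \ref{sec:limits} shows that a loss of this size cannot be avoided.

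\subsection{Key idea: Second moments on a tree}\label{sec:key}

Fix a depth $T\ge1$, and let $\TT$ be the set of words of length less than $T$. For $w\in\TT$, put $w\cdot k:=wk$ if $|w|<T-1$, and $w\cdot k:=\emptyset$ otherwise. For $\gamma>0$, consider the following LMIs.
\begin{itemize}
\item[(L1)] There exist matrices $Z_w\succeq0$ of order $n+m$, $w\in\TT$, whose blocks $X_w:=[Z_w]_{xx}$ satisfy
\[
X_\emptyset\succeq I,\qquad \F_k(Z_w)\preceq\gamma^2X_{w\cdot k}\quad\text{for all }w\in\TT\text{ and all }k.
\]
\end{itemize}

\begin{theorem}[\textbf{Accuracy of the tree LMIs}]\label{thm:tree}
If (L1) holds, then $\bc\le\gamma$. Conversely, (L1) holds for every $\gamma>n^{1/(2T)}\bc$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:tree}.
\end{proof}

Next, fix matrices $X_w\succeq0$, $w\in\TT$, with $X_\emptyset\succeq I$. For $\beta>0$, the following conditions are LMIs in which the gain itself is a variable.
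\begin{itemize}
\item[(L2)] There exist $K\in\R^{m\times n}$, symmetric matrices $U_w$, and scalars $\lambda_{w,k,v}\ge0$ such that, for all $w\in\TT$ and all $k$,
\[
\widehat Z_w:=\begin{bmatrix}X_w&-X_wK^\top\\-KX_w&U_w\end{bmatrix}\succeq0,\qquad
\F_k(\widehat Z_w)\preceq\sum_{v\in\TT}\lambda_{w,k,v}X_v,\qquad
\sum_{v\in\TT}\lambda_{w,k,v}\le\beta^2 .
\]
\end{itemize}

\begin{theorem}[\textbf{Certificate for a static gain}]\label{thm:cert}
If (L2) holds, then $K$ attains the rate $\beta$ with $\alpha^2=\max_w\tr X_w$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:cert}.
\end{proof}

\subsection{Solutions to Problem 1: Exact analysis}\label{sec:analysis}

For a given gain, let (L1$_K$) denote (L1) with the restriction $Z_w=J_KX_wJ_K^\top$. These are LMIs of order $n$ in the matrices $X_w\succeq0$.

\begin{corollary}[\textbf{Solution to Problem 1}]\label{cor:analysis}
If (L1$_K$) holds, then $K$ attains the rate $\gamma$. Conversely, (L1$_K$) holds for every $\gamma>n^{1/(2T)}\beta(K)$. For a TV system, robust MS stability, exponential robust MS stability, and feasibility of (L1$_K$) for some $T$ and some $\gamma<1$ are equivalent.
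\end{corollary}
\begin{proof}
See Appendix \ref{pf:analysis}.
\end{proof}

\subsection{Solutions to Problem 2: Convex design with a guarantee}\label{sec:design}

A solution of (L1) describes one gain for each node of the tree. The next theorem replaces all of them by a single gain.

\begin{theorem}[\textbf{Extraction of a static gain}]\label{thm:round}
Let $(Z_w)$ be any solution of (L1), at any depth. Then (L2) holds for $X_w=[Z_w]_{xx}$ and $\beta=(1+\sqrt m)\gamma$.
\end{theorem}
\begin{proof}
See Appendix \ref{pf:round}.
\end{proof}

\begin{remark}[\textbf{Intuition for Theorem \ref{thm:round}}]
The matrices $X_w$ define a convex family of quadratic one-step costs in $(x,u)$. Some member of this family is, up to a factor $m$, at least as sensitive to every input direction as any other member. The gain that minimizes this one cost is acceptable for all of them. Only the $m\times m$ input blocks are compared, so $n$, $N$, and $T$ do not enter the loss.
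\end{remark}

At depth one, (L1) is a moment form of the familiar design with a common Lyapunov matrix, and no extraction is needed. It has the following converse.

\begin{theorem}[\textbf{Design at depth one}]\label{thm:one}
Let $T=1$ and $c_1:=\sqrt{\min\{n,N\}}$.
\begin{enumerate}
\item If (L1) holds, then $K=-[Z_\emptyset]_{ux}X_\emptyset^{-1}$ attains the rate $\gamma$.
\item If (L1) fails, then $\bc\ge\gamma/c_1$. If, in addition, $\{M(\theta):\theta\in\Theta\}$ is convex, then there is a constant parameter $\theta$ under which no causal controller attains a rate below $\gamma/c_1$, even if it is designed for this $\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:one}.
\end{proof}

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Convex design of a static gain}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M^{(1)},\dots,M^{(N)}$, a target rate $\beta>0$, and a depth $T$
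\STATE Set $\gamma:=\beta$ if $T=1$, and $\gamma:=\beta/(1+\sqrt m)$ otherwise.
\STATE Solve (L1). If it is infeasible, stop without a gain.
\STATE If $T=1$, return $K=-[Z_\emptyset]_{ux}X_\emptyset^{-1}$.
\STATE Otherwise, solve (L2) with $X_w=[Z_w]_{xx}$ and return $K$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} combines these results. Put $c_T:=(1+\sqrt m)n^{1/(2T)}$ for $T\ge2$.

\begin{corollary}[\textbf{Solution to Problem 2}]\label{cor:design}
For a TV system under Assumption \ref{ass}, every gain returned by Algorithm \ref{alg} attains the rate $\beta$. A gain is returned whenever $\beta>c_T\bc$, and in particular whenever $\beta>c_T\blin$. Consequently,
\begin{equation}\label{eq:gap}
\bc\le\blin\le\min\{\sqrt n,\ \sqrt N,\ 1+\sqrt m\}\,\bc .
\end{equation}
\end{corollary}
\begin{proof}
Step 4 is always feasible by Theorem \ref{thm:round}. The returned gain attains $\beta$ by Theorem \ref{thm:cert} or Theorem \ref{thm:one} (i). If $\beta>c_T\bc$, Step 2 is feasible by Theorem \ref{thm:tree} or Theorem \ref{thm:one} (ii). Taking $T=1$ and $T\to\infty$ gives \eqref{eq:gap}.
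\end{proof}

\begin{remark}[\textbf{Size of the programs}]
The two SDPs have size polynomial in $n$, $m$, $T$, and $N^T$. For $\varepsilon\in(0,1)$, a depth $T=O(1+\varepsilon^{-1}\log n)$ gives $c_T\le(1+\varepsilon)(1+\sqrt m)$. For fixed $\varepsilon$, the size is therefore quasi-polynomial, and it is polynomial if $N$ is also fixed. Size refers to the numbers of variables and constraints; the bit complexity of SDP solvers is not analyzed here.
\end{remark}

\subsection{Limits of solutions to Problem 2}\label{sec:limits}

The lower bounds use deterministic polytopes, for which $W_t=\sum_k[\theta_t]_k[A^{(k)},B^{(k)}]$ with $\theta_t$ in the probability simplex. We first show that the constant $1+\sqrt m$ in \eqref{eq:gap} is essentially exact.

\begin{theorem}[\textbf{Sharpness against causal controllers}]\label{thm:sharp}
For $m=1$ and every $\varepsilon>0$, there is a TV deterministic polytope with $\bc\le1$ and $\blin\ge2-\varepsilon$. For every $m=4^j$ with $j\ge1$, there is one with $\bc\le1$ and
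\[
\blin\ge(1+\sqrt m)\frac{m}{m+2}\ge1+\sqrt m-\frac4{\sqrt m}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{pf:sharp}.
\end{proof}

One might hope for a smaller factor when competing only with static gains. The next theorem shows that the same factor then returns as a computational barrier.

\begin{theorem}[\textbf{Hardness against static gains}]\label{thm:hard}
Fix $\varepsilon\in(0,1)$, and let $c$ denote either $1+\sqrt m-\varepsilon$ or $\sqrt n/18$. Given the rational vertices of a TV deterministic polytope, with $n$, $m$, and $N$ part of the input and $c>1$, it is NP-hard to distinguish between the following cases.
\begin{enumerate}
\item $\blin<1/c$.
\item For every $K\in\R^{m\times n}$, some $A^{(k)}-B^{(k)}K$ has spectral radius at least one.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:hard}.
\end{proof}

\begin{remark}[\textbf{Contribution of Theorem \ref{thm:hard}}]
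Schur stability of a rational matrix can be checked in polynomial time. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a stabilizing gain for all systems with $\blin<1/c$. No quasi-polynomial-time algorithm does so unless all of NP has such algorithms. In this sense, the leading constant of the factor $(1+\varepsilon)(1+\sqrt m)$ is optimal, and so is the order $\sqrt n$ at depth one.

The theorem also applies to the system in which $W_t$ equals the $k$-th vertex with probability $[\theta_t]_k$. That system has the same $M^{(k)}$, hence the same $\blin$ by Corollary \ref{cor:analysis}, and its set of second moments is convex. Case (ii) excludes even TI stabilization. Thus the order $\sqrt n$ is also optimal for the TI statement of Theorem \ref{thm:one}.
\end{remark}

\section{Demonstration with analytical examples}\label{sec:demo}

\subsection{Systems covered by the method}\label{sec:variety}

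\begin{proposition}[\textbf{Scope of Assumption \ref{ass}}]\label{prop:variety}
\leavevmode
\begin{enumerate}
\item Let $\Theta$ be the probability simplex in $\R^N$. Assumption \ref{ass} holds with $\theta^{(k)}=e_k$ in each of the following cases: $M(\theta)$ is affine in $\theta$; the mean and the covariance of $\vecop(W)$ are both affine in $\theta$; or $W=\sum_k[\theta]_kW^{(k)}$ for square-integrable matrices $W^{(k)}$ whose joint distribution does not depend on $\theta$.
\item For every SMP system and every $\varepsilon>0$, there are finitely many attained second moments $M^{(k)}$ such that each $M(\theta)$ is dominated by $1+\varepsilon$ times a convex combination of them. Hence every TV SMP system satisfies $\blin\le\min\{\sqrt n,1+\sqrt m\}\bc$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{pf:variety}.
\end{proof}

Part (i) covers i.i.d.\ systems, deterministic polytopes, random polytopes, and systems with uncertain mean and covariance. For the last three classes it uses $N$ vertices, whereas \cite[Theorem 10]{IF} uses $N^2$.

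\subsection{Comparison with the earlier conditions}

Let $\widetilde F_k$ denote the vertex matrices of the expanded system in \cite{IF} for a gain $K$. At each step, the half vectorization of $\E[x_tx_t^\top]$ is multiplied by a convex combination of these matrices \cite[Theorem 1]{IF}. Conditions (C1.1) and (C1.2) of that paper require $P_k\succ0$ and $G$ such that
\begin{equation}\label{eq:IF}
\begin{bmatrix}\widetilde\beta^2P_k&\widetilde F_k^\top G\\ G^\top\widetilde F_k&G+G^\top-P_k\end{bmatrix}\succeq0\quad\text{for all }k.
\end{equation}
In (C1.1), $\widetilde\beta<1$ and the certified rate is $\widetilde\beta^{1/2}$. In (C1.2), $\widetilde\beta=1$ and the inequality is strict. All analysis and design conditions of \cite{IF}, TI or TV, imply \eqref{eq:IF} with some $\widetilde\beta\le1$; see \cite[Theorems 4--8]{IF}.

Consider the following open-loop unstable system with one input. Let $n'=n-1\ge2$, $x'_t\in\R^{n'}$, $x''_t\in\R$, and
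\begin{equation}\label{eq:example}
x'_{t+1}=\frac3{\sqrt{n'}}\,s_tb_t^\top x'_t,\qquad x''_{t+1}=2x''_t+u_t .
\end{equation}
The uncertain parameter is $(s_t,b_t)$. The vector $b_t$ ranges over $(e_i\pm e_j)/2$ for $i<j$. The vector $s_t$ ranges over the support of a distribution on $\{\pm1\}^{n'}$ with unbiased, four-wise independent coordinates. The whole cube is one choice. Supports of size $O(n^2)$ also exist \cite{ABI}, which gives $N=O(n^4)$.

\begin{proposition}[\textbf{Comparison with \cite{IF}}]\label{prop:compare}
\leavevmode
\begin{enumerate}
\item If \eqref{eq:IF} holds, then $\beta(K)\le(2\widetilde\beta)^{1/2}$ for the TV system. Under Assumption \ref{ass}, Algorithm \ref{alg} then succeeds for every $\beta>\sqrt2\,c_T\widetilde\beta^{1/2}$.
\item For \eqref{eq:example}, condition \eqref{eq:IF} is infeasible for every gain, every $\widetilde\beta\in(0,1]$, and every SMP representation. No gain admits a common quadratic Lyapunov function either. Algorithm \ref{alg} with $T=\lceil\log_2n\rceil$ returns a gain for the target rate $9/\sqrt{n-1}$.
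\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{pf:compare}.
\end{proof}

On a particular system, a global solution of the non-convex conditions of \cite{IF} may still give a better rate than Algorithm \ref{alg}. Part (i) bounds this advantage, for TI and TV systems alike, by a factor that approaches $\sqrt2(1+\sqrt m)$ as $T$ grows. Part (ii) shows that the advantage in the other direction is unbounded already for $m=1$.

\section{Conclusion}\label{sec:conclusion}

For TV SMP systems with attained dominating vertices, two SDPs yield a static gain whose decay rate is within $(1+\varepsilon)(1+\sqrt m)$ of that of every causal controller. Infeasibility of the first SDP gives a lower bound for all such controllers. The constant $1+\sqrt m$ is asymptotically exact, both as the price of static feedback and as a threshold of computational hardness.

Two questions are not settled here. The hardness proof lets $m$ grow, so a smaller factor against the best static gain may be achievable for fixed $m$. Relative to the TI optimum, our guarantee is $\sqrt{\min\{n,N\}}$ and needs a convex set of second moments; we have no bound in terms of $m$ alone.

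\appendix

\section{Proof of Theorem \ref{thm:tree}}\label{pf:tree}

The following lemma is a standard determinant argument; compare \cite{KW,PJB}.

\begin{lemma}[\textbf{Dominating element}]\label{lem:det}
A nonempty compact convex set $\mathbb X$ of positive semidefinite matrices of order $d$ contains an element $X_*$ such that $X\preceq dX_*$ for all $X\in\mathbb X$.
\end{lemma}
\begin{proof}
By convexity, the range of an element of maximal rank contains the ranges of all elements. If this range is zero, the claim is trivial. Otherwise, restrict all matrices to it, and let $X_*\succ0$ maximize the determinant. The derivative of $\log\det$ at $X_*$ in the direction $X-X_*$ is nonpositive, so $\tr(X_*^{-1}X)\le d$. Hence every eigenvalue of $X_*^{-1/2}XX_*^{-1/2}\succeq0$ is at most $d$.
\end{proof}

Suppose first that (L1) holds. Define probability vectors $\omega_t$ on $\TT$ by
\[
\omega_0(\emptyset)=1,\qquad \omega_{t+1}(v)=\sum_{(w,k):\,w\cdot k=v}\omega_t(w)\phi_k(\theta_t).
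\]
Put $Z^t:=\sum_w\omega_t(w)Z_w$, $X^t:=[Z^t]_{xx}$, and $K_t:=-[Z^t]_{ux}(X^t)^\dagger$. The controller $u_t=-K_tx_t$ is causal. The generalized Schur complement gives $J_{K_t}X^tJ_{K_t}^\top\preceq Z^t$, while \eqref{eq:dom} and (L1) give $\F_{\theta_t}(Z^t)\preceq\gamma^2X^{t+1}$. By \eqref{eq:moment} and induction, $\E[x_tx_t^\top]\preceq\gamma^{2t}\|x_0\|^2X^t$. The matrices $X^t$ are uniformly bounded, so $\bc\le\gamma$.

Conversely, let $\gamma>n^{1/(2T)}\bc$. Choose a causal controller attaining a rate $\beta$ with $(\gamma/\beta)^{2T}>n$. For a word $w=k_1\cdots k_t$ of any length $t\ge0$, let $z_w^i$ be the vector $z_t$ generated from $x_0=e_i$ with $\theta_{j-1}=\theta^{(k_j)}$ for $j=1,\dots,t$. By causality, it does not depend on later parameters. Set
\[
\overline Z_w:=\beta^{-2|w|}\sum_{i=1}^n\E[z_w^i(z_w^i)^\top].
\]
Equation \eqref{eq:moment} gives $\F_k(\overline Z_w)=\beta^2[\overline Z_{wk}]_{xx}$. Let $\mathcal Z$ be the convex hull of all $\overline Z_w$, and let $\mathbb X:=\{[Z]_{xx}:Z\in\mathcal Z\}$. By linearity,
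\begin{equation}\label{eq:invariant}
\beta^{-2}\F_k(Z)\in\mathbb X\qquad\text{for all }Z\in\mathcal Z\text{ and all }k.
\end{equation}
The set $\mathbb X$ is convex and contains $I$. It is bounded because its elements are positive semidefinite with trace at most $n\alpha^2$. Lemma \ref{lem:det}, applied to its closure, gives $X_*\succeq I/n$. Any $X^\circ\in\mathbb X$ sufficiently close to $X_*$ then satisfies
\begin{equation}\label{eq:root}
X\preceq nX_*\preceq(\gamma/\beta)^{2T}X^\circ\qquad\text{for all }X\in\mathbb X .
\end{equation}

Choose $Z'_\emptyset\in\mathcal Z$ with $[Z'_\emptyset]_{xx}=X^\circ$. Using \eqref{eq:invariant}, recursively choose $Z'_{wk}\in\mathcal Z$ with $[Z'_{wk}]_{xx}=\beta^{-2}\F_k(Z'_w)$ for $|w|<T$. For $w\in\TT$, put $Z_w:=(\beta/\gamma)^{2|w|}Z'_w$. Then
\[
\F_k(Z_w)=\gamma^2(\beta/\gamma)^{2(|w|+1)}[Z'_{wk}]_{xx}.
\]
If $|w|<T-1$, the right side equals $\gamma^2X_{wk}$. If $|w|=T-1$, it is at most $\gamma^2X^\circ=\gamma^2X_\emptyset$ by \eqref{eq:root}. Since $X^\circ\succ0$, a common positive scaling ensures $X_\emptyset\succeq I$. Thus (L1) holds. \qed

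\section{Proof of Theorem \ref{thm:cert}}\label{pf:cert}

We have $U_w-KX_wK^\top=[K,I]\widehat Z_w[K,I]^\top\succeq0$, and therefore $J_KX_wJ_K^\top\preceq\widehat Z_w$. We claim that, for each $t$, there are $\omega_w\ge0$ with
\[
\E[x_tx_t^\top]\preceq\sum_w\omega_wX_w,\qquad\sum_w\omega_w\le\beta^{2t}\|x_0\|^2 .
\]
For $t=0$, this follows from $X_\emptyset\succeq I$. If it holds at time $t$, then \eqref{eq:dom}, \eqref{eq:moment}, and (L2) give
\[
\E[x_{t+1}x_{t+1}^\top]\preceq\sum_{w,k}\omega_w\phi_k(\theta_t)\F_k(\widehat Z_w)
\preceq\sum_v\Big(\sum_{w,k}\omega_w\phi_k(\theta_t)\lambda_{w,k,v}\Big)X_v .
\]
The new coefficients sum to at most $\beta^2\sum_w\omega_w$. This proves the claim, and taking traces proves the theorem. \qed

\section{Proof of Corollary \ref{cor:analysis}}\label{pf:analysis}

Condition (L1$_K$) implies (L2) with $\beta=\gamma$: take $U_w=KX_wK^\top$, $\lambda_{w,k,w\cdot k}=\gamma^2$, and all other multipliers zero. Theorem \ref{thm:cert} gives the first statement. For the second, apply the converse part of Appendix \ref{pf:tree} to the controller $u_t=-Kx_t$. Every element of $\mathcal Z$ then has the form $J_KXJ_K^\top$, so the constructed solution satisfies (L1$_K$).

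It remains to show that robust MS stability implies $\beta(K)<1$. Let $\mathcal L_w$ be the composition of the monotone linear maps $X\mapsto\F_k(J_KXJ_K^\top)$ along the word $w$, with the first letter applied first. Robust MS stability gives $\mathcal L_w(I)\to0$ along the prefixes of each infinite word. By K\H{o}nig's lemma, there is $t_0$ such that every word of length $t_0$ has a nonempty prefix $w$ with $\mathcal L_w(I)\preceq I/2$. Cut an arbitrary word into such pieces and a remainder shorter than $t_0$. This gives $\tr\mathcal L_w(I)\le\alpha_0 2^{-|w|/t_0}$ for a constant $\alpha_0$. By \eqref{eq:dom} and \eqref{eq:moment}, $\E[x_tx_t^\top]$ is dominated by $\|x_0\|^2$ times a convex combination of the matrices $\mathcal L_w(I)$ with $|w|=t$. Hence $\beta(K)<1$. \qed

\section{Proof of Theorem \ref{thm:round}}\label{pf:round}

\emph{Choice of the gain.} Define
\[
\mathcal P:=\{P\succeq0:\ip{P}{X_v}\le1\text{ for all }v\in\TT\},\qquad
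\mathcal Q:=\operatorname{conv}\bigcup_{k=1}^N\F_k^*(\mathcal P).
\]
The set $\mathcal P$ is compact because $X_\emptyset\succeq I$. Thus $\mathcal Q$ is a compact convex set of positive semidefinite matrices. For $P\in\mathcal P$, (L1) gives $\ip{\F_k^*(P)}{Z_w}\le\gamma^2\ip{P}{X_{w\cdot k}}\le\gamma^2$. Therefore
\begin{equation}\label{eq:cost}
\ip{Q}{Z_w}\le\gamma^2\qquad\text{for all }Q\in\mathcal Q,\ w\in\TT .
\end{equation}
Lemma \ref{lem:det}, applied to the input blocks, provides $Q_*\in\mathcal Q$ with $[Q]_{uu}\preceq m[Q_*]_{uu}$ for all $Q\in\mathcal Q$. Set
\[
K:=[Q_*]_{uu}^\dagger[Q_*]_{ux}.
\]
Since $Q_*\succeq0$, the range of $[Q_*]_{ux}$ lies in that of $[Q_*]_{uu}$. Hence $[Q_*]_{uu}K=[Q_*]_{ux}$.

\emph{Cost of the gain.} For $z=(x,u)$, put $\delta:=u+Kx$, so that $z=J_Kx+(0,\delta)$. The cross term of these two summands in the form $Q_*$ is $2\delta^\top([Q_*]_{ux}-[Q_*]_{uu}K)x=0$. Consequently, every $Q\in\mathcal Q$ satisfies
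\begin{equation}\label{eq:error}
\delta^\top[Q]_{uu}\delta\le m\,\delta^\top[Q_*]_{uu}\delta\le m\,z^\top Q_*z .
\end{equation}
Let $z$ be a random vector with $\E[zz^\top]=Z_w$. Apply the triangle inequality for the seminorm $y\mapsto(\E[y^\top Qy])^{1/2}$ to $J_Kx=z-(0,\delta)$. With \eqref{eq:error} and \eqref{eq:cost}, we obtain
\begin{equation}\label{eq:triangle}
\ip{Q}{J_KX_wJ_K^\top}^{1/2}\le\ip{Q}{Z_w}^{1/2}+\sqrt m\,\ip{Q_*}{Z_w}^{1/2}\le(1+\sqrt m)\gamma=\beta .
\end{equation}

\emph{Existence of the multipliers.} Take $U_w:=KX_wK^\top$, so that $\widehat Z_w=J_KX_wJ_K^\top\succeq0$. Fix $w$ and $k$, and put $Y:=\F_k(\widehat Z_w)$. By \eqref{eq:triangle}, $\ip{P}{Y}\le\beta^2$ for all $P\in\mathcal P$. We must show that $Y$ belongs to
\[
\mathcal D:=\Big\{\sum_v\lambda_vX_v-H:\ \lambda_v\ge0,\ \sum_v\lambda_v\le\beta^2,\ H\succeq0\Big\}.
\]
This set is convex and closed, being the sum of a compact convex set and a closed convex cone. If $Y\notin\mathcal D$, there is a symmetric $P\ne0$ with $\ip{P}{Y}>\sup_{D\in\mathcal D}\ip{P}{D}$. Finiteness of the supremum forces $P\succeq0$. Since $\ip{P}{X_\emptyset}>0$, we can scale $P$ so that $\max_v\ip{P}{X_v}=1$. Then $P\in\mathcal P$ and the supremum equals $\beta^2$, a contradiction. Thus (L2) holds. \qed

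\section{Proof of Theorem \ref{thm:one}}\label{pf:one}

In case (i), (L2) holds with $\widehat Z_\emptyset=Z_\emptyset$ and $\beta=\gamma$, so Theorem \ref{thm:cert} applies.

Suppose that (L1) fails. Then no $Z\succeq0$ satisfies $\gamma^2[Z]_{xx}-\F_k(Z)\succ0$ for all $k$, because a multiple of such a $Z$ would solve (L1). Separate the convex cone $\{(\gamma^2[Z]_{xx}-\F_k(Z))_k:Z\succeq0\}$ from the open cone of positive definite $N$-tuples. This gives $Y_k\succeq0$, not all zero, such that
\[
\sum_k\F_k^*(Y_k)\succeq\gamma^2\diag(Y,0),\qquad Y:=\sum_kY_k .
\]
Let $\eta_k\ge0$ be the least number with $Y_k\preceq\eta_kY$. Then $\eta_k\le1$ and $\eta_k\le\tr(Y^\dagger Y_k)$, so $0<\sum_k\eta_k\le\min\{n,N\}$. With $\pi_k:=\eta_k/\sum_j\eta_j$, monotonicity yields
\begin{equation}\label{eq:dual}
\sum_k\pi_k\F_k^*(Y)\succeq(\gamma/c_1)^2\diag(Y,0).
\end{equation}

Take any causal controller and any $x_0$ with $x_0^\top Yx_0>0$. Let $V_t$ be the average of $\E[x_t^\top Yx_t]$ over the parameter sequences $(\theta^{(k_1)},\dots,\theta^{(k_t)})$ with weights $\pi_{k_1}\cdots\pi_{k_t}$. Since $z_t$ does not depend on $\theta_t$, \eqref{eq:moment} and \eqref{eq:dual} give $V_{t+1}\ge(\gamma/c_1)^2V_t$. Hence $\bc\ge\gamma/c_1$.

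If the set of second moments is convex, some $\theta$ has $M(\theta)=\sum_k\pi_kM^{(k)}$. The left side of \eqref{eq:dual} is then $\F_\theta^*(Y)$. Under this constant parameter, $\E[x_t^\top Yx_t]$ itself satisfies the same recursive inequality, for every causal controller. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

Orthonormal bases of $\R^d$ are mutually unbiased if vectors from different bases have inner product $\pm1/\sqrt d$. We use the Kerdock construction \cite{CCKS}. For $d=4^j$ with $j\ge1$, it gives $d/2+1$ such bases. Their entries lie in $\{0,\pm1,\pm2^{-j}\}$ and are given by explicit finite-field formulas, which can be evaluated in time polynomial in $d$. The next lemma is a trace argument of the kind used for lower bounds on projection constants; see, e.g., \cite{DFFL}.

\begin{lemma}[\textbf{Obstruction to linear correction}]\label{lem:gadget}
Take $r$ mutually unbiased bases of $\R^d$ and an integer $q\ge1$, and put $p:=qrd$. Let the rows of $C\in\R^{p\times d}$ be the basis vectors, each repeated $q$ times. There are $a_j\in\R^p$ and $f_j\in\R^d$, $j=1,\dots,p$, such that
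\begin{equation}\label{eq:good}
\|a_j+Cf_j\|_\infty\le1,\qquad\|f_j\|_\infty\le d,
\end{equation}
whereas every $L\in\R^{d\times p}$ satisfies
\begin{equation}\label{eq:bad}
\frac1p\sum_{j=1}^pe_j^\top(a_j+CLa_j)=\kappa:=1+\sqrt d-\frac{\sqrt d-1}{r}-\frac2{qr}.
\end{equation}
For Kerdock bases, these vectors are rational and computable in time polynomial in $p$.
\end{lemma}
\begin{proof}
Let $\Delta_{ij}=1$ if rows $i$ and $j$ of $C$ are copies of the same basis vector, including $i=j$, and let $\Delta_{ij}=0$ otherwise. Then $C^\top C=qrI$ and $\Delta C=qC$. Define
\[
S:=2I-\Delta-\sqrt d\,(CC^\top-\Delta),\qquad\Pi:=I-\frac{CC^\top}{qr}.
\]
The entries of $S$ lie in $\{0,\pm1\}$, and its diagonal entries equal one. Moreover, $SC=\mu C$ with $\mu:=2-q-q(r-1)\sqrt d$, so $\Pi SC=0$. Put $a_j:=\Pi Se_j$ and $f_j:=C^\top Se_j/(qr)$. Then $a_j+Cf_j=Se_j$ and $\|f_j\|_\infty\le p/(qr)=d$, which proves \eqref{eq:good}. The sum in \eqref{eq:bad} equals
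\[
\tr(\Pi S)+\tr(L\Pi SC)=p-\mu d=p\kappa . \qedhere
\]
\end{proof}

Consider the deterministic polytope with $n=p$, $m=d$, and the $p^2$ vertices
\[
x^+=a_j\,e_i^\top(x+Cu),\qquad i,j\in\{1,\dots,p\},
\]
where $x^+$ is the next state. Under $u=Lx$, the vertex $(j,j)$ has rank at most one and trace $e_j^\top(a_j+CLa_j)$. By \eqref{eq:bad}, one of these vertices has an eigenvalue of at least $\kappa$. Hence $\blin\ge\kappa$.

The function $V(x):=\min_u\|x+Cu\|_\infty$ is a seminorm, and $V(a_j)\le1$ by \eqref{eq:good}. Let the controller choose a minimizing $u$. For every convex combination of the vertices, we then have $V(x^+)\le V(x)$ and $\|x^+\|\le V(x)\max_j\|a_j\|$. Since $V(x_0)\le\|x_0\|$, it follows that $\bc\le1$.

For $d=r=1$, we obtain $\kappa=2-2/q$, with $q$ arbitrary. For $q=1$,
\begin{equation}\label{eq:kappa}
\kappa=(1+\sqrt d)(1-1/r).
\end{equation}
Taking $d=4^j$ and $r=d/2+1$ gives $\kappa=(1+\sqrt d)d/(d+2)\ge1+\sqrt d-4/\sqrt d$. \qed

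\section{Proof of Theorem \ref{thm:hard}}\label{pf:hard}

In the system of Appendix \ref{pf:sharp}, a linear gain would perform well if the state also contained the vector $f_j$. We store $f_j$ in additional states, in a form that a stabilizing gain can read only if a given Boolean formula is nearly satisfiable. The encoding is a real-valued version of ramp secret sharing \cite{Shamir,BlM}.

\emph{Source problem.} By H{\aa}stad's theorem \cite{Hastad}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most $9/10$ of the clauses. Take such a formula with $h_0$ clauses and $\nu\le3h_0$ variables. Repeating all clauses equally often, we may assume $h_0\ge7/\varepsilon$. Let $d$ be the least power of four with $d\ge h_0^4$. Now repeat every clause $\lceil10d/h_0\rceil$ times, and regard the copies as distinct. The resulting number $h$ of clauses satisfies $10d\le h\le11d$. Put $b:=h-d\ge9h/10$. Either all $h$ clauses can be satisfied, or at most $b$ can.

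A \emph{label} is a clause together with an assignment of its variables that satisfies it. Number the labels $\ell=1,\dots,g$, where $h\le g\le7h$. For a variable $v$ of the clause, let $\ell(v)\in\{0,1\}$ be its assigned value. Let $V\in\R^{g\times h}$ be the Vandermonde matrix with entries $V_{\ell i}=\ell^{i-1}$. Write $V=[V_1,V_2]$, where $V_1$ has $b$ columns and $V_2$ has $d$ columns.

Apply Lemma \ref{lem:gadget} to Kerdock bases with $q=1$ and $r\in\{2,d/2+1\}$. Set
\[
\tau:=\kappa-1/d,\qquad\Lambda:=g^h,\qquad R:=6d^4g^2\,b!\,\Lambda^{b+1}.
\]
All entries of $V$ lie between $1$ and $\Lambda$.

\emph{The system.} The state is $\xi=(x,y,\sigma)\in\R^p\times\R^g\times\R$, and the input is $(u,z)\in\R^d\times\R^\nu$. Thus $n=p+g+1$ and $m=d+\nu$. The vertices are the following linear maps from the state and input to the next state.
\begin{itemize}
\item Main vertices: $\xi^+=\tau^{-1}e_i^\top(x+Cu)\,(a_j,V_2f_j,0)$ for $i,j\le p$.
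\item Type I: $\xi^+=u_i\,(0,0,1)$ for $i\le d$.
\item Type II: $\xi^+=R(z_v-\ell(v)\sigma)\,(0,e_\ell,0)$ for each label $\ell$ and each variable $v$ of its clause, and $\xi^+=R\sigma\,(0,V_1e_j,0)$ for $j\le b$.
\item Type III: all sums of one vertex of type I and one of type II.
\end{itemize}
These data are rational and computable in polynomial time.

\emph{If the formula is satisfiable, then $\blin\le1/\tau$.} Let $\zeta\in\{0,1\}^\nu$ be a satisfying assignment, and let $\mathbb I$ be the set of the $h$ labels that agree with it. The rows of $V$ indexed by $\mathbb I$ form an invertible matrix. Hence there is $D\in\R^{d\times g}$, with zero columns outside $\mathbb I$, such that $DV_1=0$ and $DV_2=I$. Use the gain $u=Dy$, $z=\zeta\sigma$, and define
\[
\mathbb W_1:=\{(0,y,0):Dy=0\},\qquad\mathbb W_2:=\{(0,y,\sigma):Dy=0\}.
\]
In closed loop, the type II vertices associated with labels in $\mathbb I$ vanish, and the other type II vertices have range in $\mathbb W_1$. So all vertices of types I--III have range in $\mathbb W_2$. Main and type I vertices vanish on $\mathbb W_2$. Therefore every vertex maps $\mathbb W_2$ into $\mathbb W_1$. Every vertex also vanishes on $\mathbb W_1$.

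It follows that, in a nonzero product of $t$ closed-loop vertices, all factors except possibly the two applied last are main vertices. On the vector $(a_j,V_2f_j,0)$, the functional $e_i^\top(x+CDy)$ takes the value $e_i^\top(a_j+Cf_j)$, which has modulus at most one by \eqref{eq:good}. Thus all products of length $t$ have norm at most $\alpha\tau^{-t}$, for some $\alpha$ independent of $t$. By convexity, the same bound holds for products of convex combinations of the vertices.

\emph{If at most $b$ clauses can be satisfied, then case (ii) holds.} Suppose that a gain
\[
u=Lx+Dy+\eta\sigma,\qquad z=L'x+D'y+\zeta\sigma
\]
makes every vertex Schur stable. We first show that $D$ is very small.

Write a closed-loop type I vertex as $o_1\psi_1^\top$ with $o_1=(0,0,1)$. Write a closed-loop type II vertex as $o_2\psi_2^\top$ with $o_2=(0,e_\ell,0)$ or $o_2=(0,V_1e_j,0)$. Their stability gives $|\psi_1^\top o_1|<1$ and $|\psi_2^\top o_2|<1$. Their sum is a type III vertex, and it has the same nonzero eigenvalues as the $2\times2$ matrix $[\psi_1,\psi_2]^\top[o_1,o_2]$. The determinant of this matrix therefore has modulus less than one, and so $|\psi_1^\top o_2|\,|\psi_2^\top o_1|<2$. Explicitly, for all admissible indices,
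\begin{equation}\label{eq:small}
|D_{i\ell}|\,|\zeta_v-\ell(v)|<2/R,\qquad|(DV_1)_{ij}|<2/R .
\end{equation}

Consider the labels $\ell$ with $|\zeta_v-\ell(v)|<1/2$ for every variable $v$ of their clause. They all agree with a Boolean vector nearest to $\zeta$. Hence they belong to distinct clauses satisfied by that vector, and there are at most $b$ of them. Extend them to a set $\mathbb I$ of exactly $b$ labels. By \eqref{eq:small}, $|D_{i\ell}|<4/R$ for $\ell\notin\mathbb I$.

Let $D_{\mathbb I}$ consist of the columns of $D$ indexed by $\mathbb I$, and let $V_{1,\mathbb I}$ consist of the corresponding rows of $V_1$. By \eqref{eq:small} and the preceding bound, the entries of $D_{\mathbb I}V_{1,\mathbb I}$ have modulus at most $(2+4g\Lambda)/R\le6g\Lambda/R$. The matrix $V_{1,\mathbb I}$ is an invertible integer Vandermonde matrix of order $b$. By the cofactor formula, the entries of its inverse have modulus at most $(b-1)!\,\Lambda^{b-1}$. Thus every entry of $D$ has modulus at most $6g\,b!\,\Lambda^b/R$. The entries of $C$ have modulus at most one, and $\|f_j\|_\infty\le d$. Therefore
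\[
|e_j^\top CDV_2f_j|\le d^3g\Lambda\cdot\frac{6g\,b!\,\Lambda^b}{R}=\frac1d .
\]

The closed-loop main vertex $(j,j)$ has rank at most one and trace
\[
\tau^{-1}e_j^\top(a_j+CLa_j+CDV_2f_j).
\]
By \eqref{eq:bad}, the average of these traces over $j$ is at least $(\kappa-1/d)/\tau=1$. So one of these vertices has an eigenvalue of at least one, a contradiction.

\emph{Size of the gap.} It remains to check $\tau>c>1$. For $c=1+\sqrt m-\varepsilon$, choose $r=d/2+1$. We have $\sqrt m\le\sqrt d+\nu/(2\sqrt d)\le\sqrt d+3/(2h_0)$. Hence \eqref{eq:kappa} gives
\[
\tau\ge1+\sqrt d-5/\sqrt d>1+\sqrt m-7/h_0\ge c>1 .
\]
For $c=\sqrt n/18$, choose $r=2$. Then $2\cdot7^4\le2d\le n\le2d+77d+1\le80d$, and
\[
\tau=(1+\sqrt d)/2-1/d\ge\sqrt d/2>\sqrt n/18>1 .
\]
In both cases, satisfiable formulas are mapped to case (i) and the other formulas to case (ii). \qed

\section{Proof of Proposition \ref{prop:variety}}\label{pf:variety}

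(i) The first case is immediate. For vectors $v_k$ and $v=\sum_k[\theta]_kv_k$, convexity of the square gives $vv^\top\preceq\sum_k[\theta]_kv_kv_k^\top$. In the second case, apply this to the means and add the covariances. In the third case, apply it to $v_k=\vecop(W^{(k)})$ and take expectations.

(ii) Let $\mathcal M$ be the convex hull of $\{M(\theta):\theta\in\Theta\}$. It is bounded because the system is SMP. Choose $\overline M$ in its relative interior. The set $(\operatorname{cl}\mathcal M+\varepsilon\overline M)/(1+\varepsilon)$ is a compact subset of this relative interior. Each of its points has a relative neighborhood contained in the convex hull of finitely many points of $\mathcal M$, and hence of finitely many attained moments. By compactness, one finite family $M^{(k)}$ suffices for the whole set. Since $\overline M\succeq0$,
\[
M(\theta)\preceq M(\theta)+\varepsilon\overline M\in(1+\varepsilon)\operatorname{conv}\{M^{(k)}\}.
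\]

The converse part of Theorem \ref{thm:tree}, Theorem \ref{thm:round}, and Theorem \ref{thm:one} (ii) use only that the $M^{(k)}$ are attained. In Appendix \ref{pf:cert}, inequality \eqref{eq:dom} now has the extra factor $1+\varepsilon$, so the certified rate becomes $\sqrt{1+\varepsilon}\,\beta$. The proof of Corollary \ref{cor:design} thus gives $\blin\le\sqrt{1+\varepsilon}\min\{\sqrt n,1+\sqrt m\}\bc$. Let $\varepsilon\to0$. \qed

\section{Proof of Proposition \ref{prop:compare}}\label{pf:compare}

(i) Put $H:=G+G^\top$. The lower right block of \eqref{eq:IF} gives $H\succeq P_k\succ0$. Evaluating \eqref{eq:IF} on the vector $(y,-\widetilde F_ky/2)$ gives
\[
\tfrac14(\widetilde F_ky)^\top(H+P_k)(\widetilde F_ky)\le\widetilde\beta^2y^\top P_ky\le\widetilde\beta^2y^\top Hy .
\]
Thus each $\widetilde F_k$, and each convex combination of them, has operator norm at most $2\widetilde\beta$ for the inner product defined by $H$. The second moment of the state is therefore bounded by a constant times $(2\widetilde\beta)^t\|x_0\|^2$ for all parameter sequences. This gives $\beta(K)\le(2\widetilde\beta)^{1/2}$, and Corollary \ref{cor:design} gives the rest.

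(ii) Let $\delta:=3/\sqrt{n'}$. Assumption \ref{ass} holds with all parameter values as vertices. With $u_t=-2x''_t$, we have $x''_{t+1}=0$ and $\|x'_{t+1}\|_\infty\le\delta\|x'_t\|_\infty$. Hence $\blin\le\delta$. For $T=\lceil\log_2n\rceil\ge2$, we have $c_T\le2\sqrt2<3$. So Algorithm \ref{alg} succeeds for $\beta=3\delta=9/\sqrt{n'}$.

Suppose that \eqref{eq:IF} holds for some gain and some $\widetilde\beta\le1$. By the proof of (i), the symmetric matrices of order $n$ carry an inner-product norm in which every closed-loop map $X\mapsto A_{\mathrm{cl}}XA_{\mathrm{cl}}^\top$ has norm at most two. A common quadratic Lyapunov matrix $P$ also gives such a norm, namely the Frobenius norm of $P^{1/2}XP^{1/2}$. We show that no such norm exists.

For every gain, the upper left $n'\times n'$ block $X'$ of $X$ is mapped to $\delta^2(b^\top X'b)ss^\top$. Let $\|X'\|_*$ be the least norm of a symmetric matrix with upper left block $X'$. This quotient norm again comes from an inner product, and
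\[
\delta^2|b^\top X'b|\,\|ss^\top\|_*\le2\|X'\|_*\qquad\text{for all admissible }s,b .
\]
Scale it so that $\max_s\|ss^\top\|_*=1$. For $i<j$, put $E_{ij}:=e_ie_j^\top+e_je_i^\top$. Taking $X'=E_{ij}$ and $b=(e_i+e_j)/2$ gives $\|E_{ij}\|_*\ge\delta^2/4$. Now $ss^\top=I+\sum_{i<j}s_is_jE_{ij}$, and the functions $1$ and $s_is_j$ are orthonormal under the four-wise independent distribution. Averaging over $s$ yields
\[
1\ge\|I\|_*^2+\sum_{i<j}\|E_{ij}\|_*^2\ge\frac{n'(n'-1)}2\cdot\frac{\delta^4}{16}=\frac{81(n'-1)}{32n'}\ge\frac{81}{64},
\]
a contradiction. \qed

\end{document}
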